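# MVT for Piecewise Anchored Functions in Locally Convex Spaces, with a Converse in Metrizable Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove Zagrodny's Mean Value Theorem (MVT) in arbitrary locally convex spaces for a class of functions that we call piecewise anchored. This class contains the weakly lower semicontinuous epi-pointed functions and the lower semicontinuous functions on Banach spaces. In a Fréchet space it also contains every weakly lower semicontinuous function whose domain is covered by countably many weakly compact sets. In metrizable spaces we prove a converse: a proper lower semicontinuous function is piecewise anchored if and only if the MVT holds for all its proper lower semicontinuous majorants and all their families of subdifferentials. Integration and monotonicity theorems follow for the same class.

*Keywords:* Approximate Mean Value Theorem, generalized subdifferentials, epi-pointed functions, Fréchet spaces, integration of subdifferentials.

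*Mathematics Subject Classification:* 49J52, 49J53, 46A04.

## 1. Introduction

Zagrodny's Mean Value Theorem [21] is the standard way of passing from subgradients to values of a lower semicontinuous (lsc) function on a Banach space. Thibault [18] showed that it holds for abstract subdifferentials, and multidirectional versions were obtained in Hilbert and Banach spaces in [3, 1, 9, 10]. In a locally convex space (lcs) some restriction on the function is unavoidable. Indeed, there are proper lsc convex functions without subgradients [2], and closed convex sets without support points, both in Fréchet spaces [12, 13] and in incomplete normed spaces [8].

The most general version in lcs known to us is due to Correa, Hantoute and Pérez-Aros [5, Theorem 3.8]; see [4] for the convex theory. They consider families of subdifferentials attached to a family $\mathcal L$ of subspaces, and assume one of two conditions:

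* **(a)** the function is lsc, and the members of $\mathcal L$ are Banach spaces for seminorms that generate the topology;
* **(b)** the function is weakly lsc and epi-pointed.

Our aim is to replace (a) and (b) by one weaker hypothesis, and to show that in metrizable spaces it is the right one. We call a set *anchored* if, for some continuous seminorm $p$, each of its $p$-Cauchy sequences has a cluster point. Cluster points and lower semicontinuity refer to a fixed topology lying between the weak and the initial one. An lsc function is *piecewise anchored* if every nonempty subset of its epigraph has a nonempty relatively open part with anchored projection. We obtain three results.

1. In every lcs, piecewise anchored functions satisfy the MVT for every family of subdifferentials (Theorem 3.7).
2. In a Fréchet space, an lsc function is piecewise anchored exactly when its domain is a countable union of anchored sets (Proposition 3.2). No growth condition is involved.
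3. In a metrizable lcs, an lsc function that is not piecewise anchored has a proper lsc majorant for which the MVT fails for some subdifferential (Theorem 3.10).

Conditions (a) and (b) both pass to proper majorants with the same semicontinuity. The third result says that, in metrizable spaces, ours is the weakest condition on the function that passes to such majorants and ensures the MVT for all families.

The main difficulty is that the hypothesis gives neither compactness nor completeness around the mean value point, which is where the known proofs apply a variational principle. We therefore first move this point. We apply the hypothesis to the set of those points of the epigraph that are extremal for a system of finite-dimensional drops, and show that an anchored piece of this set produces an anchored neighbourhood in the whole epigraph (Lemma 3.6).

The other ingredients have classical sources. Extremality with respect to cones and drops comes from the Bishop–Phelps lemma [14] and from Daneš [7]; the former was applied to mean value inequalities in [10]. The penalization in Lemma 3.5 follows [21, 18], and the treatment of several directions follows [1]. The converse combines a tree construction in the style of Hurewicz's theorem [11, Theorem 7.10] with the device by which Weston [20] and Sullivan [17] derive completeness from Ekeland's principle.

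Section 2 fixes the notation and defines the class. Section 3 contains the MVT, its converse, and the applications to integration and monotonicity.

## 2. Notation

Let $X$ be a real separated lcs with topology $\tau$, dual $X^*$ and weak topology $w$. We fix a locally convex topology $\nu$ with $w\subseteq\nu\subseteq\tau$; the main cases are $\nu=w$ and $\nu=\tau$. Topological terms without a prefix refer to $\tau$. Every $\nu$-lsc function is lsc, and every lsc convex function is $\nu$-lsc. *Lipschitz* means Lipschitz with respect to some continuous seminorm. For a seminorm $p$ we put $\mathbb B_p^\circ:=\{x^*\in X^*:x^*\le p\}$.

Functions take values in $\mathbb R\cup\{+\infty\}$. We write $\operatorname{dom}f$, $\operatorname{epi}f$, $f^*$ and $\partial f$ for the domain, epigraph, conjugate and convex subdifferential of $f$. The indicator of a set $A$ is $\delta_A$, and $\Gamma_0(X)$ is the set of proper lsc convex functions. The projection of $X\times\mathbb R$ onto $X$ is denoted by $\operatorname{pr}$. For $t\in\mathbb R^k_+$ we put $|t|:=\sum_jt_j$.

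An *$f$-neighbourhood* of $c\in\operatorname{dom}f$ is a set containing
$$\{x: p(x-c)<\varepsilon,\ |f(x)-f(c)|<\varepsilon\}\tag{1}$$
for some continuous seminorm $p$ and some $\varepsilon>0$. The corresponding convergence is written $\xrightarrow{f}$. We say that $f$ is *calm* at $c\in\operatorname{dom}f$ if $c$ is a local minimum of $f+p(\cdot-c)$ for some continuous seminorm $p$. The function $f$ is *epi-pointed* if $f^*$ is proper and Mackey continuous at some point of its domain.

When $X$ is metrizable, $(p_n)_{n\ge1}$ denotes an increasing sequence of continuous seminorms such that every continuous seminorm is majorized by some $p_n$. We then put $P_n(x,\rho):=p_n(x)+|\rho|$ on $X\times\mathbb R$.

**Definition 2.1.** A continuous seminorm $p$ *anchors* a set $A\subseteq X$ if every $p$-Cauchy sequence in $A$ has a $\nu$-cluster point in $X$. The set $A$ is *anchored* if such a seminorm exists.

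A function $f$ is *piecewise anchored* if it is $\nu$-lsc and every nonempty set $Z\subseteq\operatorname{epi}f$ has a nonempty relatively open subset whose projection onto $X$ is anchored. □

If $p$ anchors $A$, then every larger continuous seminorm anchors every subset of $A$. A $\nu$-lsc majorant of a piecewise anchored function is piecewise anchored, since its epigraph is smaller.

## 3. Subdifferentials of piecewise anchored functions

We work with the subdifferentials of [5, Definition 3.1]. Let $\mathbb I$ be a directed set, and let $\mathcal L$ be a family of linear subspaces that covers $X$ and is directed by inclusion. The set $\mathbb I\times\mathcal L$ carries the product order.

**Definition 3.1.** Operators $\hat\partial_{i,L}f:X\rightrightarrows X^*$, $(i,L)\in\mathbb I\times\mathcal L$, form a *family of subdifferentials* for a proper function $f$ if they are empty outside $\operatorname{dom}f$ and have the following property. Let $L\in\mathcal L$, let $g:X\to\mathbb R$ be convex and Lipschitz, and let $u\in L\cap\operatorname{dom}f$ be a local minimum of $f+g$ relative to $L$. Then there are a subnet $(i_\beta)$ of $\mathbb I$, points $x_\beta\in L$ and $x_\beta^*\in\hat\partial_{i_\beta,L}f(x_\beta)$ such that
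$$x_\beta\xrightarrow{f}u,\qquad x^*_\beta\xrightarrow{w^*}x_0^*\in-\partial g(u)+L^\perp,\qquad \liminf_\beta\langle x_\beta^*,u-x_\beta\rangle\ge0 .$$
A family that does not depend on $(i,L)$ is called a *subdifferential* of $f$. □

For instance, the Clarke subdifferential has this property, with $\mathcal L=\{X\}$, for every proper lsc function (see [15] and [5, Example 3.2]).

In Fréchet spaces, Definition 2.1 reduces to a condition on the domain. The second half of the following proof is a standard exhaustion argument (compare [16]).

**Proposition 3.2.** *A $\nu$-lsc function $f$ on a Fréchet space is piecewise anchored if and only if $\operatorname{dom}f$ is a countable union of anchored sets.*

**Proof.** If $p$ anchors $A$, then it anchors $\overline A$, because every sequence in $\overline A$ differs from a sequence in $A$ by a null sequence. Suppose that $\operatorname{dom}f=\bigcup_nA_n$ with $A_n$ anchored, and let $\emptyset\ne Z\subseteq\operatorname{epi}f$. The completely metrizable set $\overline Z\subseteq\operatorname{epi}f$ is covered by the closed sets $\overline{A_n}\times\mathbb R$. Baire's theorem gives an index $n$ and an open set $V$ with $\emptyset\ne V\cap\overline Z\subseteq\overline{A_n}\times\mathbb R$. Then $V\cap Z$ is nonempty and has anchored projection.

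Conversely, let $f$ be piecewise anchored. Transfinite recursion gives a well-ordered family of open sets $V_\xi$ covering $\operatorname{epi}f$ such that each set
$$E_\xi:=(V_\xi\cap\operatorname{epi}f)\setminus\bigcup_{\xi'<\xi}V_{\xi'}$$
has anchored projection. Let $E^n$ be the set of points $y=(x,\rho)\in\operatorname{epi}f$ with $|\rho|\le n$ such that, for the index $\xi$ with $y\in E_\xi$, the seminorm $p_n$ anchors $\operatorname{pr}E_\xi$ and $\{y':P_n(y'-y)<1/n\}\subseteq V_\xi$. Then $\operatorname{epi}f=\bigcup_nE^n$. Moreover, two points of $E^n$ lying in different sets $E_\xi$ are at $P_n$-distance at least $1/n$.

Any $p_n$-Cauchy sequence in $\operatorname{pr}E^n$ has a subsequence that is the projection of a $P_n$-Cauchy sequence in $E^n$. The latter stays eventually in one $E_\xi$, so its projection has a $\nu$-cluster point. Thus $p_n$ anchors $\operatorname{pr}E^n$. □

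**Example 3.3.** (i) A $w$-lsc epi-pointed function $f$ is piecewise anchored for $\nu=w$. Indeed, for some $x^*\in X^*$ all sublevel sets of $f-x^*$ are weakly compact [5, Lemma 3.6], and hence anchored. The open sets $\{(x,\rho):\rho-\langle x^*,x\rangle<n\}$ cover $X\times\mathbb R$, and their traces on $\operatorname{epi}f$ project into these sublevel sets.

(ii) A subspace that is a Banach space for the induced topology is anchored. Hence every lsc function whose domain lies in such a subspace is piecewise anchored for $\nu=\tau$.

(iii) Let $X$ be a Fréchet space. By Proposition 3.2, the class contains, for $\nu=w$, every $w$-lsc function whose domain is covered by countably many weakly compact sets. For $\nu=\tau$, it contains every lsc function whose domain is covered by countably many compact sets and Banach subspaces. An instance is any lsc function on $L^1_{\rm loc}(\mathbb R^d)$ that is finite only at compactly supported functions.

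(iv) The indicator of the union $A$ of the coordinate axes in $\mathbb R^{\mathbb N}$ is piecewise anchored by (iii). However, no neighbourhood of $0$ in $A$ is anchored, because each continuous seminorm vanishes on all but finitely many axes.

The proof of the MVT rests on three lemmas. The first is Ekeland's principle, whose usual proof works in this setting.

**Lemma 3.4.** *Let $F$ be $\nu$-lsc and bounded below, let $z\in\operatorname{dom}F$ and $\lambda>0$, and suppose that $p$ anchors $\{F\le F(z)\}$. Then there is a point $u$ that minimizes $F+\lambda p(\cdot-u)$ on $X$ and satisfies $F(u)+\lambda p(u-z)\le F(z)$.*

**Proof.** The sets $E(x):=\{y:F(y)+\lambda p(y-x)\le F(x)\}$ are $\nu$-closed, and $y\in E(x)$ implies $E(y)\subseteq E(x)$. Put $x_0:=z$ and choose $x_{n+1}\in E(x_n)$ with $F(x_{n+1})\le\inf_{E(x_n)}F+2^{-n}$. Since $\lambda\sum_np(x_{n+1}-x_n)\le F(z)-\inf F$, the sequence is $p$-Cauchy. So it has a $\nu$-cluster point $u$, which belongs to every $E(x_n)$.

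If $x\in E(u)$, then $F(u)\le F(x_{n+1})\le F(x)+2^{-n}$ for all $n$, and so $F(u)\le F(x)$. Hence no $x$ satisfies $F(x)+\lambda p(x-u)<F(u)$. □

Given pairs $(d_j,s_j)\in X\times\mathbb R$, $j=1,\dots,k$, we say that $f$ *grows at $z\in\operatorname{dom}f$ along these pairs* if there is $\delta>0$ such that
$$f\Big(z+\sum_jt_jd_j\Big)\ge f(z)+\sum_jt_js_j\qquad\text{for all }t\in\mathbb R_+^k\text{ with }|t|\le\delta.\tag{2}$$

**Lemma 3.5.** *Let $f$ be $\nu$-lsc and grow at $z$ along $(d_j,s_j)_{j=1}^k$. Suppose that $z$ has an anchored $f$-neighbourhood. Then, for every $\varepsilon>0$ and every $f$-neighbourhood $W$ of $z$, there are $u\in W\cap\operatorname{dom}f$ and a Lipschitz convex function $g$ such that $u$ is a local minimum of $f+g$ and every $u^*\in-\partial g(u)$ satisfies*
$$\langle u^*,d_j\rangle\ge s_j-2\varepsilon\quad(j=1,\dots,k),\qquad\langle u^*,z-u\rangle\ge-\varepsilon .$$

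**Proof.** We may assume that $W$ is anchored. Choose $\kappa>0$ and a continuous seminorm $p$ anchoring $W$ such that, with $U:=\{x:p(x-z)\le1\}$,
$$f>f(z)-\kappa\ \text{ on }U,\qquad\{x\in U:f(x)\le f(z)+\kappa\}\subseteq W .$$
Let $\delta$ be as in (2), and put
$$T:=\{t\in\mathbb R^k_+:|t|\le\delta\},\quad z_t:=z+\sum_jt_jd_j,\quad s(t):=\sum_jt_js_j,\quad \mu:=\max_j|s_j| .$$
Choose $\lambda>0$ with $\lambda p(d_j)\le\varepsilon$ for all $j$, and then $\eta>0$ with
$$\eta<\min\{\lambda,\varepsilon\delta\},\qquad\eta+\mu\eta/\varepsilon\le\min\{\kappa,\varepsilon\}.$$

The compact set $\{(z_t,f(z)+s(t)-\eta):t\in T\}$ does not meet the closed set $\operatorname{epi}f$. So there is a continuous seminorm $q_0$ such that $f(x)>f(z)+s(t)-\eta$ whenever $t\in T$ and $q_0(x-z_t)\le1$. Put $q:=(\kappa+\mu\delta)q_0$. Treating the cases $q_0(x-z_t)\le1$ and $q_0(x-z_t)>1$ separately, we get
$$f(x)+q(x-z_t)-s(t)\ge f(z)-\eta\qquad(x\in U,\ t\in T).\tag{3}$$

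The function
$$h(x):=\min_{t\in T}\{q(x-z_t)-s(t)+\varepsilon|t|\}$$
is convex and Lipschitz, and $h(z)\le0$. Hence $F:=f+h+\delta_U$ is $\nu$-lsc, $F\ge f(z)-\eta$, and $F(z)\le f(z)$. If $F(x)\le f(z)$ and $t$ attains the minimum defining $h(x)$, then (3) gives
$$|t|\le\eta/\varepsilon<\delta,\qquad h(x)\ge-\mu\eta/\varepsilon .\tag{4}$$
For such $x$ we have $f(x)\le f(z)+\kappa$, and so $x\in W$. Thus $p$ anchors $\{F\le F(z)\}$.

Lemma 3.4 now provides a point $u\in W$ with $F(u)\le f(z)$ and $\lambda p(u-z)\le\eta<\lambda$. This point is interior to $U$, so it is a local minimum of $f+g$, where $g:=h+\lambda p(\cdot-u)$.

By (4), each coordinate of a parameter $t$ that is optimal for $h(u)$ can be increased slightly without leaving $T$. Therefore
$$g(u+\theta d_j)-g(u)\le\theta(-s_j+2\varepsilon)\quad\text{for small }\theta>0 .$$
Also $g(z)-g(u)\le\eta+\mu\eta/\varepsilon\le\varepsilon$. The subgradient inequality gives both conclusions. □

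The next lemma is the main step. It moves a point of growth to a nearby point where Lemma 3.5 applies. It also keeps control of the direction leading back to the original point, which is needed because the subgradients may be unbounded.

**Lemma 3.6.** *Let $f$ be piecewise anchored and grow at $c$ along $(d_j,s_j)_{j=1}^k$. Let $\varepsilon>0$ and let $W$ be an $f$-neighbourhood of $c$. Then there is $z\in W\cap\operatorname{dom}f$ that has an anchored $f$-neighbourhood and at which $f$ grows along*
$$(c-z,-2\varepsilon),\ (d_1,s_1-\varepsilon),\ \dots,\ (d_k,s_k-\varepsilon).$$

**Proof.** In $X\times\mathbb R$ put
$$\hat c:=(c,f(c)),\qquad e_0:=(0,-1),\qquad e_j:=(d_j,s_j-\varepsilon),\qquad o:=\hat c+\varepsilon e_0 .$$
By the growth assumption, there is $\delta>0$ such that
$$\hat c+\sum_{j=0}^kt_je_j\notin\operatorname{epi}f\qquad(t\in\mathbb R^{k+1}_+,\ 0<|t|\le\delta).\tag{5}$$
In particular $0\notin\operatorname{co}\{e_0,\dots,e_k\}$. Hence some continuous linear functional $\ell$ on $X\times\mathbb R$ satisfies $\ell(e_j)\le-1$ for $j=0,\dots,k$.

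Choose a closed neighbourhood $N$ of $\hat c$ on which the oscillation of $\ell$ is at most $\delta/2$, and such that every $y=(x,\rho)\in N$ satisfies
$$\ell(o-y)\le-\varepsilon/2,\qquad|\rho-f(c)|\le\varepsilon,\qquad x\in W\ \text{ if }\rho=f(x).$$
Let $S:=N\cap\operatorname{epi}f$, which is closed. For $\xi=(\lambda,t)\in[0,1]\times\mathbb R_+^{k+1}$ put
$$\|\xi\|:=\varepsilon\lambda+|t|,\qquad\Phi(\xi,y):=y+\lambda(o-y)+\sum_{j=0}^kt_je_j .$$
Then
$$\ell(\Phi(\xi,y))\le\ell(y)-\|\xi\|/2\qquad(y\in N).\tag{6}$$
Consequently, if both $y$ and $\Phi(\xi,y)$ belong to $N$, then $\xi$ lies in the compact set $Q:=\{\xi:\|\xi\|\le\delta\}$.

Consider the set of extremal points
$$Z:=\{y\in S:\Phi(\xi,y)\notin S\text{ for all }\xi\ne0\}.$$
By (5) and the last observation, $\hat c\in Z$. We claim that
$$\text{for every }y\in S\text{ there is }\xi\in Q\text{ with }\Phi(\xi,y)\in Z.\tag{7}$$
Indeed, the range of $\Phi(\cdot,y)$ is the convex set $\Delta(y):=[y,o]+\sum_j\mathbb R_+e_j$, and $y'\in\Delta(y)$ implies $\Delta(y')\subseteq\Delta(y)$. The set $\Delta(y)\cap S=\Phi(Q,y)\cap S$ is nonempty and compact. By (6), any minimizer of $\ell$ on it belongs to $Z$. This proves (7).

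We apply Definition 2.1 to the nonempty set $Z\cap\operatorname{Int}N$. There is an open set $V\subseteq N$ such that $Z\cap V\neq\emptyset$ and $A:=\operatorname{pr}(Z\cap V)$ is anchored by some seminorm $p$. Fix $\hat z\in Z\cap V$.

For small $\xi\ne0$, the point $\Phi(\xi,\hat z)$ lies in $N$, and hence not in $\operatorname{epi}f$. Using the direction $e_0$, we see that $\hat z=(z,f(z))$ for some $z\in W$. Using the other directions, we get, for small $\lambda,t_1,\dots,t_k\ge0$,
$$f\Big(z+\lambda(c-z)+\sum_{j=1}^kt_jd_j\Big)\ge f(z)+\lambda\big(f(c)-\varepsilon-f(z)\big)+\sum_{j=1}^kt_j(s_j-\varepsilon).$$
Since $f(c)-\varepsilon-f(z)\ge-2\varepsilon$, this is the required growth.

It remains to find an anchored $f$-neighbourhood of $z$. There is a neighbourhood $V'\subseteq N$ of $\hat z$ such that
$$y\in V'\text{ and }\Phi((\lambda,t),y)\in S\quad\Longrightarrow\quad\lambda\le\tfrac12\text{ and }\Phi((\lambda,t),y)\in V.\tag{8}$$
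Otherwise there would be a net of counterexamples $(\xi_\beta,y_\beta)$ with $y_\beta\to\hat z$ and $\xi_\beta\to\xi\in Q$. Then $\Phi(\xi,\hat z)\in S$, so $\xi=0$. This gives $\lambda_\beta\to0$ and $\Phi(\xi_\beta,y_\beta)\to\hat z\in V$, a contradiction.

By (7) and (8), every $y\in S\cap V'$ can be written as
$$y=(1-\lambda)^{-1}\Big(y'-\lambda o-\sum_jt_je_j\Big),\qquad y'\in Z\cap V,\quad(\lambda,t)\in Q,\quad\lambda\le\tfrac12 .$$
Hence $\operatorname{pr}(S\cap V')\subseteq[1,2]A+M$, where $M$ is a compact subset of a finite-dimensional subspace.

The set $[1,2]A+M$ is anchored by $p$. To see this, let $(\theta_nx_n+m_n)$ be a $p$-Cauchy sequence with $\theta_n\in[1,2]$, $x_n\in A$ and $m_n\in M$. Pass to a subsequence along which $\theta_n\to\theta$ and $m_n\to m$. Then $(x_n)$ is $p$-Cauchy and has a $\nu$-cluster point $x$, and $\theta x+m$ is a $\nu$-cluster point of the given sequence. Since $\operatorname{pr}(S\cap V')$ is an $f$-neighbourhood of $z$, the proof is complete. □

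We can now state the main theorem. Its hypothesis (H) holds for every $\mathcal L$ when $f$ itself is piecewise anchored.

**Theorem 3.7.** *Let $f$ be a proper $\nu$-lsc function with a family of subdifferentials $\{\hat\partial_{i,L}\}$. Assume that*

**(H)** *every $L\in\mathcal L$ is contained in some $Y\in\mathcal L\cup\{X\}$ such that $f+\delta_Y$ is piecewise anchored.*

*Let $a\in\operatorname{dom}f$, let $C\subseteq X$ be nonempty, convex and $\nu$-compact, and let $r\in\mathbb R$ satisfy $r\le\inf_Cf$. Then there are $b\in C$, $t\in[0,1[$, and nets $x_\alpha\in L_\alpha$ and $x^*_\alpha\in\hat\partial_{i_\alpha,L_\alpha}f(x_\alpha)$, such that $(i_\alpha,L_\alpha)$ is eventually above each element of $\mathbb I\times\mathcal L$, $x_\alpha\xrightarrow{f}c:=a+t(b-a)$, and*

(i) $\liminf_\alpha\langle x_\alpha^*,y-a\rangle\ge r-f(a)$ *for every* $y\in C$;

(ii) $\liminf_\alpha\langle x_\alpha^*,c-x_\alpha\rangle\ge0$;

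(iii) $\liminf_\alpha\langle x_\alpha^*,y-x_\alpha\rangle\ge(1-t)(r-f(a))$ *for every* $y\in C$;

(iv) $f(c)-f(a)\le t\,(r-f(a))$.

*If $t>0$, then also $\lim_\alpha\langle x^*_\alpha,b-a\rangle=r-f(a)$.*

**Proof.** Put $s:=r-f(a)$. The function $\psi(y,t):=f(a+t(y-a))-ts$ attains its minimum on $C\times[0,1]$. Since $\psi(y,1)\ge f(a)=\psi(y,0)$, it has a minimizer $(b,t)$ with $t<1$. The inequality $\psi(b,t)\le f(a)$ is (iv).

Let $y_1,\dots,y_m\in C$, $\theta_0\in[0,t]$ and $\theta_1,\dots,\theta_m\ge0$, and suppose that $t':=t-\theta_0+\sum_{j\ge1}\theta_j\le1$. By convexity,
$$c+\theta_0(a-b)+\sum_{j\geq 1}\theta_j(y_j-a)=a+t'(y'-a)\quad\text{for some }y'\in C.$$
The value of $f$ at this point is therefore at least $f(c)+(t'-t)s$. So $f$ grows at $c$ along the pairs $(y_j-a,s)$, together with $(a-b,-s)$ when $t>0$. Denote this list of pairs by $(d_j,s_j)_{j=1}^k$.

Fix $\varepsilon>0$, an index $(i_0,L_0)$, and an $f$-neighbourhood $W$ of $c$ of the form (1). We claim that there are $(i,L)\ge(i_0,L_0)$, $x\in W\cap L$ and $x^*\in\hat\partial_{i,L}f(x)$ with
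$$\langle x^*,d_j\rangle\ge s_j-6\varepsilon\quad(j=1,\dots,k),\qquad\langle x^*,c-x\rangle\ge-6\varepsilon.\tag{9}$$

We may enlarge $L_0$ so that it contains $c$ and all $d_j$. Take $Y\supseteq L_0$ as in (H). The function $f+\delta_Y$ grows at $c$ along the same pairs, and $W$ is an $f$-neighbourhood of each of its points. Apply Lemma 3.6 and then Lemma 3.5 to $f+\delta_Y$. We obtain $z,u\in W\cap Y$ and a Lipschitz convex function $g$ such that $u$ is a local minimum of $f+g$ relative to $Y$, and every $u^*\in-\partial g(u)$ satisfies
$$\langle u^*,d_j\rangle\ge s_j-3\varepsilon,\qquad\langle u^*,c-u\rangle=\langle u^*,c-z\rangle+\langle u^*,z-u\rangle\ge-5\varepsilon .$$

If $Y\in\mathcal L$, put $L:=Y$. Otherwise $Y=X$, and we choose $L\in\mathcal L$ containing $L_0$ and $u$. In both cases Definition 3.1 gives a net $(i_\beta,x_\beta,x^*_\beta)$. The limit $x_0^*$ agrees with some $u^*\in-\partial g(u)$ on $L$, and $L$ contains $c-u$ and all $d_j$. Moreover,
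$$\langle x^*_\beta,c-x_\beta\rangle=\langle x_\beta^*,c-u\rangle+\langle x_\beta^*,u-x_\beta\rangle .$$
Hence every sufficiently late term of this net satisfies the claim.

The choices of $\varepsilon$, $W$, $(i_0,L_0)$ and the finite set $\{y_1,\dots,y_m\}\subseteq C$ form a directed set. Selecting a solution of (9) for each choice, we obtain a net that satisfies (i), (ii) and the assertion for $t>0$. Finally, (iii) follows from these and the identity
$$y-x_\alpha=(y-a)+t(a-b)+(c-x_\alpha).\qquad\square$$

**Remark 3.8.** Take $C=\{b\}$ and a continuous seminorm $p$ with $p(b-a)\ne0$. Then $t=p(c-a)/p(b-a)$ and $1-t=p(b-c)/p(b-a)$, so (i)–(iv) are the conclusions of [5, Theorem 3.8]. The last assertion of that theorem is printed with limit $0$, but the value computed in its proof is $r-f(a)$.

Condition (b) implies (H) by Example 3.3(i). Condition (a) implies (H) by Example 3.3(ii), provided that the norm of each $L$ defines the topology induced by $X$. We read (a) in this way, since [5] applies Ekeland's principle to $f$ in that norm.

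Our inequalities are pointwise in $y\in C$. In Banach spaces, inequalities that are uniform in $y$ are known [1, 9, 10].

The choice $C=\{a\}$, $r=f(a)$ gives a density theorem of Brøndsted–Rockafellar type.

**Corollary 3.9.** *Let $f$ and $\{\hat\partial_{i,L}\}$ be as in Theorem 3.7, and let $a\in\operatorname{dom}f$. Then there are nets $x_\alpha\xrightarrow{f}a$ and $x^*_\alpha\in\hat\partial_{i_\alpha,L_\alpha}f(x_\alpha)$ with $\liminf_\alpha\langle x^*_\alpha,a-x_\alpha\rangle\ge0$.*

We turn to the converse. It has to involve majorants, because a constant function satisfies the MVT in any space.

**Theorem 3.10.** *Let $X$ be metrizable and let $f$ be proper and $\nu$-lsc. The following are equivalent:*

(i) *$f$ is piecewise anchored;*

(ii) *the conclusion of Theorem 3.7 holds for every proper $\nu$-lsc function $g\ge f$ and every family of subdifferentials for $g$;*

(iii) *every proper $\nu$-lsc function $g\ge f$ is calm at some point.*

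*If $X$ is a Fréchet space, they are also equivalent to:*

(iv) *$\operatorname{dom}f$ is a countable union of anchored sets.*

The proof depends on the following construction.

**Lemma 3.11.** *Let $X$ be metrizable, and let $f$ be $\nu$-lsc but not piecewise anchored. Then there is a proper $\nu$-lsc function $g\ge f$ with the following property. For every $x\in\operatorname{dom}g$ and every $N\ge1$, there are $x_N\in X$ and $\lambda_N\in\,]0,5^{-N}]$ such that*
$$p_N(x_N-x)\le\lambda_N,\qquad g(x_N)+p_N(x_N-x)\le g(x)-\lambda_N/5.\tag{10}$$

**Proof.** Fix a nonempty set $Z\subseteq\operatorname{epi}f$ none of whose nonempty relatively open subsets has anchored projection. Put $\theta:=1/5$ and $e:=(0,1)\in X\times\mathbb R$.

For $y\in Z$ and $m\ge1$, the seminorm $p_m$ does not anchor the projection of $\{y'\in Z:P_m(y'-y)<\theta^{m+1}\}$. The real coordinates in this set are bounded. So the set contains a $P_m$-Cauchy sequence whose projection has no $\nu$-cluster point. Both properties pass to subsequences.

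Let $\Sigma$ be the set of finite sequences of pairs of positive integers, including the empty sequence. For $\sigma\in\Sigma$, let $|\sigma|$ be the sum of all integers occurring in $\sigma$, and let $\sigma nj$ be the extension of $\sigma$ by the pair $(n,j)$. Starting from any $y_\emptyset\in Z$, we use the preceding paragraph to choose points $y_\sigma\in Z$ recursively. With $m:=|\sigma|+n$, we require that
$$P_m(y_{\sigma nj}-y_\sigma)\le\theta^{m+1},\qquad P_m(y_{\sigma n(j+1)}-y_{\sigma nj})\le\theta^{m+j+1},$$
and that the sequence $(\operatorname{pr}y_{\sigma nj})_j$ has no $\nu$-cluster point.

Define
$$\gamma_\emptyset:=1,\qquad\gamma_{\sigma nj}:=\gamma_\sigma-\theta^m+\theta^{m+j},\qquad\zeta_\sigma:=y_\sigma+\gamma_\sigma e .$$
The exponents $m$ increase strictly along successive extensions. Hence $\gamma_\sigma\ge1-\sum_{m\ge1}\theta^m>0$, and $\zeta_\sigma\in\operatorname{epi}f$. Furthermore,
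$$P_m(\zeta_{\sigma nj}-\zeta_\sigma+\theta^me)\le2\theta^{m+1},\tag{11}$$
$$P_m(\zeta_{\sigma n(j+1)}-\zeta_{\sigma nj}+\theta^{m+j}e)\le2\theta^{m+j+1}.\tag{12}$$
Write $\sigma'\succeq\sigma$ if $\sigma'$ extends or equals $\sigma$. Summing (11) along successive extensions gives
$$P_m(\zeta_{\sigma'}-\zeta_\sigma)\le(1+2\theta)\sum_{l\ge m}\theta^l\le2\theta^m\qquad(\sigma'\succeq\sigma nj).\tag{13}$$
Let $\Omega_\sigma$ be the closure of $\{\zeta_{\sigma'}:\sigma'\succeq\sigma\}$ in $(X,\nu)\times\mathbb R$, and put $\Omega:=\Omega_\emptyset$. Since continuous seminorms are $\nu$-lsc, (13) implies
$$P_{|\sigma|+1}(\omega-\zeta_\sigma)\le2\theta^{|\sigma|+1}\qquad(\omega\in\Omega_\sigma).\tag{14}$$

We claim that
$$\Omega_\sigma=\{\zeta_\sigma\}\cup\bigcup_{n,j}\Omega_{\sigma nj}.\tag{15}$$
Let $\omega\in\Omega_\sigma\setminus\{\zeta_\sigma\}$. It is the $\nu$-limit of a net $\zeta_{\sigma_\beta}$ with $\sigma_\beta\succeq\sigma n_\beta j_\beta$. After passing to a subnet, each of $n_\beta$ and $j_\beta$ is constant or tends to infinity. If $n_\beta\to\infty$, then (13) gives $\omega=\zeta_\sigma$, which is excluded. If $n_\beta=n$ and $j_\beta\to\infty$, then $\zeta_{\sigma_\beta}-\zeta_{\sigma nj_\beta}\to0$ by (14). Then $\operatorname{pr}\omega$ is a $\nu$-cluster point of $(\operatorname{pr}y_{\sigma nj})_j$, which is impossible. So both indices are constant, and (15) follows.

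Next we show that, for every $\omega\in\Omega$ and $N\ge1$, there are $\omega'\in\Omega$ and $l\ge N$ with
$$P_N(\omega'-\omega+\theta^le)\le4\theta^{l+1}=\tfrac45\theta^l.\tag{16}$$
If $\omega=\zeta_\sigma$ for some $\sigma$, take $\omega':=\zeta_{\sigma N1}$ and $l:=|\sigma|+N$, and use (11). Otherwise, repeated use of (15) gives $\omega\in\Omega_{\sigma nj}$ for some $\sigma,n,j$ with $|\sigma|\ge N$. In this case take $\omega':=\zeta_{\sigma n(j+1)}$ and $l:=|\sigma|+n+j$, and combine (12) with (14) at $\sigma nj$.

The set $\Omega$ is $\nu$-closed and contained in $\operatorname{epi}f$, and its real coordinates are bounded by (14). Hence $\Omega+\mathbb R_+e$ is $\nu$-closed. It is therefore the epigraph of a proper $\nu$-lsc function $g\ge f$, and $(x,g(x))\in\Omega$ for all $x\in\operatorname{dom}g$. Applying (16) to $\omega=(x,g(x))$, we obtain (10) with $x_N:=\operatorname{pr}\omega'$ and $\lambda_N:=\theta^l$. □

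**Proof of Theorem 3.10.** Majorants inherit (i), so (i) implies (ii) by Theorem 3.7.

Suppose that (iii) fails for some $g$. Then no sum of $g$ and a Lipschitz function has a local minimum in $\operatorname{dom}g$. So the empty operator is a subdifferential of $g$ with $\mathcal L=\{X\}$, and the conclusion of Theorem 3.7 fails for every choice of $a$, $C$ and $r$. Thus (ii) implies (iii).

If (i) fails, take $g$ from Lemma 3.11. In (10) we have $x_N\to x$, and every continuous seminorm is majorized by $p_N$ for large $N$. Hence $g$ is nowhere calm. Thus (iii) implies (i). The last assertion is Proposition 3.2. □

The failure also affects classical subdifferentials. In (10), the vectors $v_N:=(x_N-x)/\lambda_N$ tend to $0$, while $(g(x+\lambda_Nv_N)-g(x))/\lambda_N\le-1/5$. So the lower Dini–Hadamard derivative of $g$ in the direction $0$ is negative throughout $\operatorname{dom}g$. The Dini–Hadamard subdifferential of $g$ is therefore empty everywhere, and so are all smaller subdifferentials and their limiting versions.

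We can now say exactly which convex growth conditions ensure the MVT in a metrizable space.

**Corollary 3.12.** *Let $X$ be metrizable and let $\varphi\in\Gamma_0(X)$. The conclusion of Theorem 3.7 holds for all proper $\nu$-lsc functions $f\ge\varphi$ and all their families of subdifferentials if and only if a single continuous seminorm anchors all sublevel sets of $\varphi$.*

**Proof.** By Theorem 3.10, we must show that the last condition holds exactly when $\varphi$ is piecewise anchored. Sufficiency follows by using the open sets $X\times\,]-\infty,n[$.

For necessity, take $Z=\operatorname{epi}\varphi$ in Definition 2.1. We get $(z,\rho_0)\in\operatorname{epi}\varphi$, $\varepsilon>0$, and a continuous seminorm $p$ that anchors the projection of
$$E:=\{(x,\rho)\in\operatorname{epi}\varphi:p(x-z)+|\rho-\rho_0|<\varepsilon\}.$$
Let $(x_n)$ be $p$-Cauchy with $\varphi(x_n)\le\lambda$. For some small $\theta>0$, all the points $(1-\theta)(z,\rho_0)+\theta(x_n,\lambda)$ lie in $E$. Their projections form a $p$-Cauchy sequence, which has a $\nu$-cluster point. Hence so does $(x_n)$. □

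**Example 3.13.** (i) Let $X=(\ell_2)^{\mathbb N}$ and $\nu=\tau$, and let $K$ be the product of the closed unit balls. Every continuous seminorm vanishes on some factor, and an orthonormal sequence in that factor has no cluster point. So $K$ is not anchored, and the MVT fails for some proper lsc function $g\ge\delta_K$. Since $K$ is weakly compact and $g^*\le\delta_K^*$, this function is epi-pointed. Thus "weakly lsc" cannot be replaced by "lsc" in (b).

(ii) The same argument applies to $X=(\ell_1)^{\mathbb N}$ with $\nu=w$, using the unit vectors of $\ell_1$. It shows that Mackey continuity of $f^*$ cannot be replaced by strong continuity in (b). Compare Peck's bounded convex sets without support points [13].

(iii) Condition (iv) of Theorem 3.10 is not sufficient without completeness. On the space of finitely supported sequences with the supremum norm, let $f(x):=-\sum_k2^{-k}\sqrt{x_k}$ if $0\le x_k\le1$ for all $k$, and $f(x):=+\infty$ otherwise. This convex lsc function satisfies (iv). It is nowhere calm, because every point has a zero coordinate.

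We finish with two applications. The first extends the integration theorem of Thibault and Zagrodny [19] and its locally convex version [5, Theorem 3.11].

**Theorem 3.14.** *Let $f$ and $\{\hat\partial_{i,L}\}$ be as in Theorem 3.7. Let $g\in\Gamma_0(X)$, let $p$ be a continuous seminorm, let $\varepsilon_i\downarrow\varepsilon\ge0$, and let $O$ be an open convex set that meets $\operatorname{dom}f$. Suppose that*
$$\hat\partial_{i,L}f(x)\subseteq\partial g(x)+\varepsilon_i\mathbb B_p^\circ+L^\perp\qquad(x\in O,\ i\in\mathbb I,\ L\in\mathcal L).$$
*Then $O\cap\operatorname{dom}f=O\cap\operatorname{dom}g$, and for all $x,y$ in this set,*
$$|f(y)-f(x)-g(y)+g(x)|\le\varepsilon p(y-x).$$

**Proof.** Let $x\in O\cap\operatorname{dom}f\cap\operatorname{dom}g$ and $y\in O\cap\operatorname{dom}g$. For $n\ge2$ put $z_k:=x+\frac kn(y-x)$. Suppose that $0\le k\le n-2$ and $f(z_k)<\infty$. Apply Theorem 3.7 with $a=z_k$, $C=\{z_{k+1}\}$ and any real $r\le f(z_{k+1})$.

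Eventually $x_\alpha\in O$ and $z_{k+1}-x_\alpha\in L_\alpha$. So conclusion (iii), the assumed inclusion, and the lower semicontinuity and convexity of $g$ give
$$r-f(z_k)\le\frac{g(z_{k+1})-g(c)}{1-t}+\frac\varepsilon np(y-x)\le g(z_{k+2})-g(z_{k+1})+\frac\varepsilon np(y-x).$$
Hence $f(z_{k+1})$ is finite and may be taken as $r$. By induction and summation,
$$f(z_{n-1})-f(x)\le g(y)-g(z_1)+\varepsilon p(y-x).$$
Letting $n\to\infty$ and using the lower semicontinuity of $f$ and $g$, we obtain
$$f(y)-f(x)\le g(y)-g(x)+\varepsilon p(y-x).\tag{17}$$

Now let $x\in O\cap\operatorname{dom}f$. Corollary 3.9 and the inclusion give a net $x_\alpha\xrightarrow{f}x$ in $O\cap\operatorname{dom}f\cap\operatorname{dom}g$. Applying (17) at one $x_\alpha$ shows that $O\cap\operatorname{dom}g\subseteq\operatorname{dom}f$. Applying it along the net, with $y$ fixed, shows that $g(x)\le\liminf_\alpha g(x_\alpha)<\infty$. So the two domains agree in $O$, and we may exchange $x$ and $y$ in (17). □

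The second application extends the convexity criterion of Correa, Jofré and Thibault [6] and its version in [5, Theorem 3.17]. The argument is the one used in [5].

**Theorem 3.15.** *In the setting of Theorem 3.7, suppose that the family is a single subdifferential $\hat\partial$. Then $\hat\partial f$ is monotone if and only if $\hat\partial f\subseteq\partial f$, and in that case $f$ is convex.*

**Proof.** Suppose that $\hat\partial f$ is monotone, and let $x^*\in\hat\partial f(x)$ and $a\in\operatorname{dom}f$. Theorem 3.7 with $C=\{x\}$ and $r=f(x)$ gives
$$(1-t)(f(x)-f(a))\le\liminf_\alpha\langle x^*_\alpha,x-x_\alpha\rangle\le\lim_\alpha\langle x^*,x-x_\alpha\rangle=(1-t)\langle x^*,x-a\rangle .$$
Since $t<1$, we get $x^*\in\partial f(x)$. The converse holds because $\partial f$ is monotone.

If $\hat\partial f\subseteq\partial f$, then $f$ has a continuous affine minorant by Corollary 3.9, so $f^{**}\in\Gamma_0(X)$. Since $\partial f\subseteq\partial f^{**}$, Theorem 3.14 with $O=X$ and $\varepsilon_i=0$ shows that $f$ and $f^{**}$ differ by a constant. □
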